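# Estimating List-Level Domain Shift at Nearly the Item-Level Rate for Conditionally I.I.D. Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation bounds for ranking involve the Wasserstein distance between distributions of whole lists. A list of $\ell$ items has $\ell$ times the dimension of an item, and the empirical list distribution converges extremely slowly. We show that this cost is avoidable when the items are i.i.d. given an unobserved query. Suppose that the queries have intrinsic dimension $d>2$, that the items of each query have intrinsic dimension $k>4$, and that the item distribution is Lipschitz in the query. Then the list distribution can be estimated from $n$ lists at the rate
$$n^{-1/d}+(n\ell)^{-1/(d+k)},$$
uniformly in $\ell$, up to logarithms and a factor $D^{1/(d+k)}$ in the embedding dimension $D$. For integer dimensions with $D>d+k$, this rate is unavoidable even for the distribution of a single item. The upper bound measures the average displacement of the items. When the items come from a Lipschitz generator, it also holds for the largest displacement, and gives finite-sample adaptation bounds for MRR and NDCG. The estimator recombines items across lists and is not computationally efficient.

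## 1 Introduction

A ranker is often trained on a labeled source domain and deployed on a target domain where only unlabeled lists are available. Invariant representation learning addresses this by making the two domains look alike in feature space (Ben-David et al., 2007). Xian et al. (2023) argued that, for ranking, the objects to be aligned are whole lists. Their bound on the target risk involves the Wasserstein distance between the two distributions of feature lists, and their method, ListDA, outperforms item-level alignment in experiments.

That bound concerns population distributions, and it leaves open how much data list-level alignment needs. Standard theory is discouraging. If items have dimension $k$, then lists have dimension $k\ell$, and empirical measures converge like $n^{-1/(k\ell)}$. Permutation invariance does not change this exponent. Yet Xian et al. found about a hundred target queries sufficient on two of their three corpora, and suggested that the total number of documents is what matters.

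We determine the sample complexity, up to logarithms and a mild dependence on the embedding dimension, when items are drawn independently given a hidden query (Section 3). For query dimension $d>2$ and per-query item dimension $k>4$, **the distribution of the whole list has the same minimax rate as the distribution of one item**. The list length leaves the exponent and multiplies the sample size. The result holds for every $\ell$. It needs no density, no separation between queries, and no identifiability of the query distribution.

Our estimator pools the items of several observed lists and draws new lists from each pool (Section 4). The difficulty is that short lists do not reveal which of them have similar queries, so the correct pools cannot be found. We instead select a pooling that generates the correct list distribution. There are too many poolings for a single round of selection to improve on the empirical rate. We therefore select separately at a sequence of noise levels. Strong noise leaves few poolings to compare, and weak noise requires only test functions of small range.

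## 2 Preliminaries

**Lists.** An item is a vector in $\mathbb R^D$, such as an embedding of a query-document pair, and $|\cdot|$ is the Euclidean norm. A list is an element of $\mathcal X=(\mathbb R^D)^\ell$. A *list distribution* $\mu$ is a probability measure on $\mathcal X$ that has a finite first moment and is invariant under permutations of the items. Its one-item marginal is $\mu^{\rm item}$. We write $\mu f=\int f\,d\mu$, and $W_p$ for the Wasserstein distance of order $p$. Constants $C,c>0$ depend only on the dimensions $d,k$.

**Definition 1** (List-level distances). *$W^{\rm avg}$ and $W^{\max}$ are the Wasserstein-1 distances on $\mathcal X$ for the metrics*
$$\rho_{\rm avg}(x,x')=\frac1\ell\sum_{i=1}^\ell|x_i-x_i'|,\qquad \rho_{\max}(x,x')=\max_i|x_i-x_i'|.$$

The Euclidean metric on $\mathcal X$, divided by $\sqrt\ell$, lies between these two metrics. Also,
$$W_1(\mu^{\rm item},\nu^{\rm item})\le W^{\rm avg}(\mu,\nu)\le W^{\max}(\mu,\nu).\tag{1}$$

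**Definition 2** (Dimension). *A subset of a metric space has dimension at most $d$ if, for every integer $m\ge1$, it is covered by $m$ closed balls of radius $m^{-1/d}$ with centers in the set.*

This fixes the unit of length. Other known constants are absorbed by rescaling.

**Domain Adaptation.** Given list distributions $\mu_S,\mu_T$ and a feature map $g:\mathcal X\to\mathcal Z$ into a metric space, the *alignment term* is
$$A(g)=W_1(g_\#\mu_S,\ g_\#\mu_T).$$
The map $g$ may model interactions between items. Since $g$ is learned, $A$ has to be estimated uniformly in $g$. Let $\hat A$ be the same quantity computed from estimates $\hat\mu_S,\hat\mu_T$. If $g$ is $L$-Lipschitz for one of the metrics in Definition 1, and $W$ is the corresponding distance, then
$$|\hat A(g)-A(g)|\le L\big(W(\mu_S,\hat\mu_S)+W(\mu_T,\hat\mu_T)\big).\tag{2}$$

A permutation-invariant discriminator trained on the observed lists works with $\mu_n^{\rm sym}$, the uniform distribution on $n$ i.i.d. lists and their permutations. This estimate is poor even when all items are independent.

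**Proposition 1.** *Let $k\le D$ be a positive integer, let $K=[0,k^{-1/2}]^k\subset\mathbb R^D$, and put $\delta_n=\ell^{-1/k}n^{-1/(k\ell)}$.*

1. *If $\mu$ is uniform on $K^\ell$, then $W^{\rm avg}(\mu,\mu_n^{\rm sym})\ge c\delta_n$. The expected distance between two independent copies of $\mu_n^{\rm sym}$ is also at least $c\delta_n$.*
2. *Over all list distributions on $K^\ell$, every estimator has worst-case expected $W^{\rm avg}$ error at least $c\delta_n$.*

So the empirical error remains of order at least $\ell^{-1/k}$ until $n$ is exponential in $\ell$. Any improvement must use structure beyond permutation invariance.

## 3 Sample Complexity of List-Level Alignment

The structure we use is that the items of a list depend on one another through their query.

**Assumption 1.** *There are a compact metric space $\mathcal Q$ of dimension at most $d$, a distribution $\pi$ on $\mathcal Q$, and item distributions $(P_q)_{q\in\mathcal Q}$ such that*
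$$\mu=\int P_q^{\otimes\ell}\,d\pi(q).$$
*Each $P_q$ has support of dimension at most $k$, and $W_1(P_q,P_{q'})\le\operatorname{dist}(q,q')$.*

We denote this class by $\mathcal M(d,k)$. The estimator knows $d$ and $k$ and observes only the lists. It does not know $\mathcal Q$, $\pi$, the distributions $P_q$, or their supports. Supports of different queries may overlap arbitrarily, and the proportion of relevant items may vary with the query.

For the stronger distance $W^{\max}$ we use a subclass, $\mathcal M_{\rm Lip}(d,k)$.

**Assumption 2.** *In Assumption 1, $d$ and $k$ are integers, $\mathcal Q=[0,1]^d$ with the sup norm, and $P_q$ is the law of $G(q,\xi)$ for $\xi$ uniform on $[0,1]^k$. The unknown map $G:[0,1]^{d+k}\to\mathbb R^D$ is 1-Lipschitz from the sup norm.*

Write
$$\psi_n(B)=n^{-1/d}+\Big(\frac{B}{n\ell}\Big)^{1/(d+k)}.$$
Our main result is the following.

**Theorem 2.** *Let $d>2$, $k>4$, $n\ge2$ and $\ell,D\ge1$. There are estimators based on $n$ i.i.d. lists from $\mu$ with the following guarantees.*

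*(a) For every list distribution $\mu$, with $\tau=\inf_{\mu^\circ\in\mathcal M(d,k)}W^{\rm avg}(\mu,\mu^\circ)$,*
$$\mathbb E\,W^{\rm avg}(\mu,\hat\mu)\le C\,\psi_n(D\log n)+C\tau\log n.$$
*In particular, the last term vanishes under Assumption 1.*

*(b) Under Assumption 2,*
$$\mathbb E\,W^{\max}(\mu,\hat\mu)\le C\,\psi_n\big(D\log^4(n\ell)\big).$$

The matching lower bound already holds for one item.

**Theorem 3.** *Let $d,k$ be positive integers and $D>d+k$. Every estimator $\hat P$ of the item marginal from $n$ lists satisfies*
$$\sup_{\mu\in\mathcal M_{\rm Lip}(d,k)}\mathbb E\,W_1(\mu^{\rm item},\hat P)\ge c\,\psi_n(1).$$
*Every estimator $\hat A$ of the alignment term from $n$ target lists, even with $\mu_S$ known, satisfies*
$$\sup_{\mu_S,\mu_T\in\mathcal M_{\rm Lip}(d,k)}\mathbb E\sup_g|\hat A(g)-A(g)|\ge c\,\psi_n(1),$$
*where $g:\mathcal X\to\mathbb R$ ranges over the maps that are 1-Lipschitz for $\rho_{\rm avg}$. Both bounds hold even if the queries are revealed.*

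Where both theorems apply, (1) and (2) show that four problems over $\mathcal M_{\rm Lip}(d,k)$ share one minimax rate, up to the factor $(D\log^4(n\ell))^{1/(d+k)}$. They are the estimation of the item marginal, of the list distribution in $W^{\rm avg}$, of the list distribution in $W^{\max}$, and of the alignment term uniformly over Lipschitz feature maps.

**Queries and Documents.** The second term of $\psi_n(1)$ dominates exactly when $n\ge\ell^{d/k}$. Above this number of queries, the rate depends only on the total number $n\ell$ of items. This gives a model in which the explanation offered by Xian et al. is correct, although we do not claim that their corpora satisfy our assumptions. For fixed $D$, accuracy $\varepsilon$ takes $\varepsilon^{-d}+\varepsilon^{-(d+k)}/\ell$ queries, up to logarithms.

**Short Lists.** Under Assumption 1 the error tends to zero for every fixed $\ell$, although the hidden structure cannot be recovered. For example, when items take two values, $\mu$ determines only $\ell$ moments of the mixing distribution (Tian et al., 2017). At $\ell=\lceil\log n\rceil$ the error in Theorem 2 is polynomially small in $n$, while the empirical error in Proposition 1 is at least of order $(\log n)^{-1/k}$.

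**Ranking Metrics.** For scores $w\in\mathbb R^\ell$, draw a ranking from the Plackett-Luce model, which picks each next item with probability proportional to $e^{w_i}$. For $y\in(0,1]^\ell$, let $u(w,y)$ be either of the following:

- the expected NDCG with gains $y$;
- the expected reciprocal rank when item $i$ is relevant independently with probability $y_i$.

Let $y_S,y_T:\mathcal Z\to(0,1]^\ell$ give the relevance of a feature list in each domain. For a scorer $h:\mathcal Z\to\mathbb R^\ell$ and $Z=g(X)$, define $U_S=\mathbb E_{\mu_S}u(h(Z),y_S(Z))$, define $U_T$ likewise, and set
$$\lambda_g=\mathbb E_{\mu_S}\sup_w\big|u(w,y_S(Z))-u(w,y_T(Z))\big|.$$

**Corollary 4** (Bound for MRR and NDCG). *Suppose both domains satisfy Assumption 2 with $d>2$, $k>4$. Compute $\hat A$ from $n\ge2$ unlabeled lists per domain using Theorem 2(b). There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le C\psi_n(D\log^4(n\ell))$ such that*
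$$U_T\ge U_S-2(L_h+L_y)\big(\hat A(g)+L\Delta\big)-\lambda_g.$$
*This holds simultaneously for all $g,h,y_S,y_T$ such that $g$ is $L$-Lipschitz for $\rho_{\max}$, and $h$ and $\log y_T$ are $L_h$- and $L_y$-Lipschitz into the sup norm.*

We use $\lambda_g$ in place of the optimal joint risk of Xian et al., because ties can defeat the joint risk. Take one list per domain, mapped to the same feature, with binary labels $y_S=(1,1)$ and $y_T=(1,0)$. The source risk, the alignment term and the infimum of the joint risk all vanish. Yet equal scores lose $1/4$ in target reciprocal rank.

## 4 Learning List Distributions by Recombination

We treat both parts of Theorem 2 together. From here on we have two independent samples of $n\ge1$ lists each, which affects only the constants.

- In case (a), set $W=W^{\rm avg}$ and $p=1$.
- In case (b), set $W=W^{\max}$, $p=1+\log(n\ell)$ and $\tau=0$.

Let $\gamma_\sigma$ be the centered Gaussian with covariance $\sigma^2I$, on items or on lists as appropriate.

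**Pooling.** For $rt\le n$, choose $r$ disjoint groups of $t$ lists from the first sample. Let $\hat P_b$ be the empirical distribution of the $t\ell$ items in group $b$, and form
$$\nu=\frac1r\sum_{b=1}^r\hat P_b^{\otimes\ell}.$$
Let $\mathcal C(r,t)$ be the set of all such distributions. It has at most $n^{rt}$ elements. Its description length thus counts lists, whereas the accuracy of its best element counts items.

**Proposition 5.** *For $s\in(0,1]$ and $\sigma=\sqrt p\,s$,*
$$\mathbb E\min_{\nu\in\mathcal C(r,t)}W(\mu,\nu)\le C\Big(r^{-1/d}+\min\Big\{1,\Big(\frac p{t\ell}\Big)^{1/k}\Big\}+\tau\Big),$$
$$\mathbb E\min_{\nu\in\mathcal C(r,t)}W(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\le C\Big(r^{-1/d}+s\sqrt{\frac p{t\ell s^k}}+\tau\Big).$$

**Choosing the Scales.** Put
$$\varepsilon=\Big(\frac{4p^2(D+p)\log(2n)}{n\ell}\Big)^{1/(d+k)},\qquad \eta=\min\{1,(p/\ell)^{1/k}\}.$$
If $\varepsilon>\eta$, output the unique element of $\mathcal C(n,1)$. Otherwise let $J=\lfloor\log_2(\eta/\varepsilon)\rfloor$ and $\alpha=(k-4)/4>0$. For $0\le j\le J$, set
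$$s_j=2^j\varepsilon,\qquad r_j=\big\lceil2^{\alpha j}\varepsilon^{-d}\big\rceil,\qquad t_j=\Big\lceil2^{-kj/2}\frac p{\ell\varepsilon^k}\Big\rceil.$$
Since $\varepsilon\le1$ and $p/(\ell\varepsilon^k)\ge2^{kJ}$, both quantities being rounded are at least 1. Hence
$$r_jt_j\le\frac{2^{(\alpha-k/2)j}\,n}{p(D+p)\log(2n)}\le n.\tag{3}$$

Let $\mathcal L$ be the set of permutation-invariant 1-Lipschitz functions on $\mathcal X$. Put $\sigma_0=0$ and $\sigma_j=\sqrt p\,s_j$ for $j\ge1$. Split each $f\in\mathcal L$ as $f=\sum_{j=0}^JT_jf$, where
$$T_jf=f*\gamma_{\sigma_j}-f*\gamma_{\sigma_{j+1}}\quad(j<J),\qquad T_Jf=f*\gamma_{\sigma_J}.$$
Each scale has a seminorm $\|\nu-\nu'\|_{(j)}=\sup_{f\in\mathcal L}|(\nu-\nu')T_jf|$.

**Selection.** Let $\mu_n'$ be the empirical measure of the second sample, and write $\mathcal C_j=\mathcal C(r_j,t_j)$.

1. For each pair $\nu,\nu'\in\mathcal C_j$, pick a function in $T_j\mathcal L$ that attains at least half of $\|\nu-\nu'\|_{(j)}$. These functions form a finite set $\mathcal F_j$ of discriminators.
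2. Let $\hat\nu_j$ minimize $\max_{f\in\mathcal F_j}|(\nu-\mu_n')f|$ over $\nu\in\mathcal C_j$.
3. Let $\bar\mu$ minimize $\Phi(\nu)=\sum_j\|\nu-\hat\nu_j\|_{(j)}$ over all list distributions, to within $\varepsilon$.
4. Output the element $\hat\mu$ of $\mathcal C_0$ nearest to $\bar\mu$ in $W$.

The choices in steps 1 and 3 can be made from fixed countable dense sets, so the estimator is measurable.

The range of the discriminators grows like $2^j$, while the square root of the description length in (3) shrinks like $2^{(\alpha/2-k/4)j}$. Their product is $2^{-\alpha j/2}$, which is summable because $k>4$.

## 5 Related Work

**Learning to Rank and Domain Adaptation.** Xian et al. (2023) introduced list-level alignment, building on Ben-David et al. (2007) and Shen et al. (2018). They note that a finite-sample bound could be derived through Rademacher complexity. By Proposition 1, uniform convergence over all Lipschitz list discriminators cannot reach our rate. Chen et al. (2010) and Tewari & Chaudhuri (2015) study how the numbers of queries and documents affect supervised generalization for a given class of rankers.

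**Structured Wasserstein Estimation.** Empirical rates go back to Dudley (1969); see also Weed & Bach (2019). Invariance under a finite group effectively multiplies the sample size by the order of the group (Tahmasebi & Jegelka, 2024), which for lists gives the rate $\delta_n$ of Proposition 1.

The closest result is that of Bartl & Eckstein (2025) on fully observed graphical models with Wasserstein-Lipschitz kernels. Their estimator also recombines samples. For a star with an observed $d$-dimensional root and $k$-dimensional leaves, it has rate $n^{-1/(d+k)}$, with a constant that depends on the graph. Here the root is hidden, the leaves share one kernel, and the rate improves with their number.

**Grouped Observations.** Vandermeulen & Scott (2019) study identifiability of mixtures from grouped samples. Li et al. (2015), Ritchie et al. (2020) and Wei & Nguyen (2022) estimate the mixture, for discrete items or finitely many components. Catalano & Lavenant (2024) show that the empirical law of a random measure can converge more slowly than any polynomial in the Wasserstein-over-Wasserstein distance. Our target is the law of the observed list, which remains estimable when the mixture is not identifiable.

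**Techniques.** Steps 1 and 2 are the minimum-distance method of Yatracos (1985). Describing mixture components by subsets of the sample follows Ashtiani et al. (2018). Fast convergence after Gaussian smoothing was studied by Goldfeld et al. (2020), and Oko et al. (2023) use models of different sizes at different noise levels. Lemma 6 uses the drift of Föllmer (1985). The bisection in Lemma 7 follows Ajtai et al. (1984) and Shor & Yukich (1991). What is new is the combination of compression by whole lists with selection across noise levels, which gains the factor $\ell$ without recovering the queries.

## 6 Conclusion

For conditionally i.i.d. lists with $d>2$ and $k>4$, measuring list-level domain shift takes essentially as much data, in the minimax sense, as estimating the item distribution. The gain comes from recombining items across lists, and the empirical list distribution does not achieve it. We have not determined the sharp rates in lower dimensions or the need for the logarithms. Nor do we know whether a polynomial-time estimator attains the rate.

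## References

- Ajtai, Komlós, Tusnády. On optimal matchings. *Combinatorica*, 1984.
- Ashtiani, Ben-David, Mehrabian. Sample-efficient learning of mixtures. *AAAI*, 2018.
- Bartl, Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, 2025.
- Ben-David, Blitzer, Crammer, Pereira. Analysis of representations for domain adaptation. *NeurIPS*, 2007.
- Catalano, Lavenant. Hierarchical integral probability metrics. arXiv:2402.00423, 2024.
- Chen, Liu, Ma. Two-layer generalization analysis for ranking using Rademacher average. *NeurIPS*, 2010.
- Dudley. The speed of mean Glivenko-Cantelli convergence. *Ann. Math. Statist.*, 1969.
- Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
- Goldfeld, Greenewald, Niles-Weed, Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
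- Li, Rabani, Schulman, Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- Liptser, Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- Oko, Akiyama, Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- Ritchie, Vandermeulen, Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS*, 2020.
- Shen, Qu, Zhang, Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.
- Shor, Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 1991.
- Tahmasebi, Jegelka. Sample complexity bounds for estimating probability divergences under invariances. *ICML*, 2024.
- Tewari, Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 2015.
- Tian, Kong, Valiant. Learning populations of parameters. *NeurIPS*, 2017.
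- Vandermeulen, Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Weed, Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- Wei, Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.*, 2022.
- Xian, Zhuang, Qin, Zamani, Lu, Ma, Hui, Zhao, Wang, Bendersky. Learning list-level domain-invariant representations for ranking. *NeurIPS*, 2023. Earlier title: Learning listwise domain-invariant representations for ranking.
- Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Omitted Proofs

We keep the notation of Section 4 and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Convolving two measures with the same Gaussian does not increase any of our Wasserstein distances. In both cases (a) and (b),
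$$W(P^{\otimes\ell},P'^{\otimes\ell})\le e\,W_p(P,P'),\qquad W_p(P_q,P_{q'})\le\operatorname{dist}(q,q').\tag{4}$$
For the first inequality, couple the items independently, using $\ell^{1/p}\le e$ in case (b). The second is assumed in case (a), and follows in case (b) by using the same $\xi$ for both queries.

We begin with two sampling estimates. The first has no dependence on $D$.

**Lemma 6.** *Let $p\ge1$, let $P$ be supported in a Euclidean ball of radius $s$, and let $\hat P$ be the empirical measure of $M$ i.i.d. draws from $P$. If $\sigma\ge\sqrt p\,s$, then for a universal constant $C$,*
$$\big\|W_p(P*\gamma_\sigma,\hat P*\gamma_\sigma)\big\|_p\le Cs\sqrt{p/M}.$$

*Proof.* Center the ball at 0 and rescale so that $\sigma=1$ and $ps^2\le1$. For a distribution $Q$ on the ball and $t\in[0,1]$, define
$$\Lambda_t(v,y)=e^{\langle v,y\rangle-t|v|^2/2},\qquad m_Q(t,y)=\frac{\int v\,\Lambda_t(v,y)\,dQ(v)}{\int\Lambda_t(v,y)\,dQ(v)}.$$
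The Jacobian of $m_Q$ in $y$ is the covariance of a distribution on the ball, so $m_Q$ is 1-Lipschitz in $y$. Hence
$$dY_t=m_Q(t,Y_t)\,dt+dB_t,\qquad Y_0=0,$$
has a unique strong solution. This solution has the law of the process $tV+B_t'$, where $V\sim Q$ and $B'$ is an independent Brownian motion. Indeed, $m_Q$ is the conditional mean of $V$ given the past of that process, so the innovation theorem makes it a weak solution (Liptser & Shiryaev, 2001, Chapter 7). In particular $Y_1\sim Q*\gamma_1$.

Let $Y$ and $\hat Y$ be the solutions for $P$ and $\hat P$, driven by one Brownian motion independent of the draws $V_1,\dots,V_M$. Grönwall's inequality gives
$$|Y_1-\hat Y_1|\le e\int_0^1|m_{\hat P}-m_P|(t,Y_t)\,dt.$$
Fix $t$ and put $\Lambda_i=\Lambda_t(V_i,Y_t)$. Then
$$(m_{\hat P}-m_P)(t,Y_t)=\frac{M^{-1}\sum_i\big(V_i-m_P(t,Y_t)\big)\Lambda_i}{M^{-1}\sum_i\Lambda_i}.$$
Since $Y_t$ is independent of $V_i$ and is distributed as $tV+B_t'$, the Gaussian moment generating function gives
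$$\|\Lambda_i^{\pm1}\|_{2p}\le e^{3s^2/2+ps^2}\le e^{5/2}.$$
By convexity of $x\mapsto1/x$, the reciprocal of the denominator has $L^{2p}$ norm at most $e^{5/2}$.

Given $Y_t$, the summands in the numerator are i.i.d. and centered, with length at most $2s\Lambda_i$. Symmetrization and the Khintchine-Kahane inequality bound the $L^{2p}$ norm of the numerator by $2\sqrt{2p/M}\cdot2se^{5/2}$. The Cauchy-Schwarz and Minkowski inequalities now give $\|Y_1-\hat Y_1\|_p\le Cs\sqrt{p/M}$. Given the draws, $(Y_1,\hat Y_1)$ is a coupling of the two measures. $\square$

**Lemma 7.** *Let $P=P_q$, and let $\hat P$ be the empirical measure of $M\le n\ell$ i.i.d. draws from $P$. For $s\in(0,1]$, put $\sigma=\sqrt p\,s$ and $\delta=s\sqrt{p/(Ms^k)}$. In both cases (a) and (b),*
$$\text{(i)}\quad\|W_p(P,\hat P)\|_2\le C\min\{1,(p/M)^{1/k}\},\qquad\text{(ii)}\quad\mathbb E\,W_p(P*\gamma_\sigma,\hat P*\gamma_\sigma)\le C\delta.$$
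*Moreover, the empirical measure $\pi_M$ of $M$ queries satisfies $\mathbb E\,W_1(\pi,\pi_M)\le CM^{-1/d}$.*

*Proof.* The support of $P$ has diameter at most 2, which gives the constant bound in (i).

In each case we will write $P$ as a mixture of at most $Cs^{-k}$ components $P_c$, each supported in a ball of radius $s$. Let $M_c$ be the number of draws from component $c$, and put $\tilde P=\sum_c(M_c/M)P_c$. Then $W_p(\tilde P,\hat P)\le2s$. Given the counts, the draws within each component are i.i.d. So Lemma 6 and the convexity of $W_p^p$ give
$$\mathbb E\big[W_p^p(\tilde P*\gamma_\sigma,\hat P*\gamma_\sigma)\,\big|\,\text{counts}\big]\le\sum_{c:\,M_c>0}\frac{M_c}M\Big(Cs\sqrt{p/M_c}\Big)^p.\tag{5}$$

*Case (a).* Choose $I$ with $2^{1-I}\le s<2^{2-I}$. For $0\le i\le I$, take a $2^{-i}$-net $N_i$ of the support with at most $\lceil2^{ik}\rceil$ points. Map each point to its nearest point in $N_I$, map that to its nearest point in $N_{I-1}$, and so on. The fibers form nested partitions $\mathcal A_i$, with $\mathcal A_0$ trivial. Each cell of $\mathcal A_i$ lies in a ball of radius $2^{1-i}$. The components are the conditional laws of $P$ on the cells of $\mathcal A_I$.

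For 1-Lipschitz $\phi$, let $\phi_i=\mathbb E_P[\phi\mid\mathcal A_i]$. Then $|\phi_i-\phi_{i-1}|\le2^{3-i}$, and
$$(\tilde P-P)\phi=\sum_{i=1}^I(\hat P-P)(\phi_i-\phi_{i-1})\le\sum_{i=1}^I2^{3-i}\sum_{c\in\mathcal A_i}|\hat P(c)-P(c)|.$$
The inner sum has $L^2$ norm at most $\sum_c\sqrt{P(c)/M}\le\sqrt{|\mathcal A_i|/M}$. Since $k>2$, summing over $i$ gives $\|W_1(P,\tilde P)\|_2\le C\delta$.

Taking $s=M^{-1/k}$ proves (i). The right side of (5) is $Cs\sum_c\sqrt{M_c}/M\le C\delta$, which proves (ii). The proof of (i) used only a dimension bound greater than 2, so it also gives the claim for $\pi$.

*Case (b).* Suppose first that $Ms^k\ge36\cdot2^kp$. Choose $s'=2^{-I}\in(s/2,s]$. Bisect $[0,1]^k$ for $kI$ rounds, cycling through the coordinates. The components are the images under $G(q,\cdot)$ of the uniform laws on the final cubes, which have side $s'$.

Let $\hat U$ be the empirical measure of the latent draws $\xi$. A box $R$ of round $i$ has volume $2^{-i}$. Put $\beta_i=3\sqrt{p2^i/M}\le1/2$. Chernoff's bound gives
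$$\mathbb P\big(|2^i\hat U(R)-1|>\beta_i\big)\le2e^{-3p}.$$
There are at most $2(s')^{-k}\le M$ boxes in all, and $M\le e^p$. So with probability at least $1-1/M$, no box deviates in this way. This event is determined by the counts, and on it $M_c\ge M(s')^k/2$ for every $c$.

Let $U_i$ spread the mass $\hat U(R)$ uniformly over each box $R$ of round $i$. On the event, the fraction of a round-$(i-1)$ box's mass in its first half is within $\beta_i$ of $1/2$. The increasing piecewise-linear map of the bisected coordinate therefore carries $U_{i-1}$ to $U_i$ and moves each point by at most $C2^{-i/k}\beta_i$. Summing over $i$ and applying $G$ gives $W_p(P,\tilde P)\le C\delta$. On the same event, (5) is at most $(C\delta)^p$. The complement contributes at most $2/M\le2\delta$ to the expectation, which proves (ii) in this range.

For (i), take $s=2(36p/M)^{1/k}$. If $s>1$, the diameter bound suffices. Otherwise $W_p(P,\hat P)\le Cs$ on the event, and its complement contributes at most $2M^{-1/2}$ to the $L^2$ norm.

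Finally, if $Ms^k<36\cdot2^kp$, then $(p/M)^{1/k}\le C\delta$, so (ii) follows from (i). $\square$

For the next two proofs, in case (a), fix any $\mu^\circ\in\mathcal M(d,k)$ and let $\tau=W(\mu,\mu^\circ)$. The estimator does not depend on $\mu^\circ$, so we may take the infimum at the end. Independently for each observed list $X_a$, couple it with a list $X_a^\circ\sim\mu^\circ$ having query $Q_a$, so that $\mathbb E\rho_{\rm avg}(X_a,X_a^\circ)=\tau$. In case (b), take $\mu^\circ=\mu$ and $X_a^\circ=X_a$.

*Proof of Proposition 5.* We group the first $rt$ lists according to their queries. For $b=r,r-1,\dots,1$, there are $bt$ lists left. Since $\mathcal Q$ is covered by $b$ balls of radius $b^{-1/d}$, some ball contains at least $t$ of their queries. Let $q_b$ be its center, and let $t$ of those lists form group $b$. The average radius is
$$\frac1r\sum_{b=1}^rb^{-1/d}\le Cr^{-1/d}.$$
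Put $\nu^*=r^{-1}\sum_bP_{q_b}^{\otimes\ell}$. By (4) and Lemma 7,
$$\mathbb E\,W(\mu^\circ,\nu^*)\le e\,\mathbb E\,W_1(\pi,\pi_{rt})+Cr^{-1/d}\le Cr^{-1/d}.$$

Condition on the queries. Independently for each item of each list $X_a^\circ$ in group $b$, couple it with a draw from $P_{q_b}$, optimally for $W_p$. The new draws are $t\ell$ i.i.d. points from $P_{q_b}$. Let $\hat P_b'$ be their empirical measure, and let $\hat P_b^\circ$ be that of the items they replace. By (4), $\mathbb E\,W_p(\hat P_b^\circ,\hat P_b')\le b^{-1/d}$.

Let $\nu'$, $\nu^\circ$ and $\nu$ be the pooled distributions built from $\hat P_b'$, from $\hat P_b^\circ$, and from the observed lists in the same groups. Then $\nu\in\mathcal C(r,t)$, and (4) gives
$$\mathbb E\,W(\nu',\nu^\circ)\le Cr^{-1/d},\qquad\mathbb E\,W(\nu^\circ,\nu)\le e\tau.$$
These bounds persist under convolution. The remaining distance, between $\nu^*$ and $\nu'$, is bounded by (4) and Lemma 7 with $M=t\ell$. We use part (i) without smoothing and part (ii) with it. $\square$

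*Proof of Theorem 2.* It suffices to prove
$$\mathbb E\,W(\mu,\hat\mu)\le C\big(n^{-1/d}+\varepsilon+\tau\log(2n)\big).$$
If $\varepsilon>\eta$, this is Proposition 5 with $r=n$ and $t=1$. Assume $\varepsilon\le\eta$.

*Step 1: decomposition.* Averaging a test function over permutations preserves its Lipschitz bound and its integral under any list distribution. So Kantorovich duality gives $W(\nu,\nu')=\sup_{f\in\mathcal L}|(\nu-\nu')f|$. Consequently,
$$W(\nu,\nu')\le\sum_{j=0}^J\|\nu-\nu'\|_{(j)},\qquad\|\nu-\nu'\|_{(j)}\le2W(\nu*\gamma_{\sigma_j},\nu'*\gamma_{\sigma_j}).\tag{6}$$

*Step 2: selection at one scale.* Let $\nu_j^*$ attain $b_j=\min_{\nu\in\mathcal C_j}\|\mu-\nu\|_{(j)}$, and let $e_j=\max_{f\in\mathcal F_j}|(\mu_n'-\mu)f|$. By the choice of $\mathcal F_j$ and $\hat\nu_j$,
$$\|\hat\nu_j-\nu_j^*\|_{(j)}\le2\max_{f\in\mathcal F_j}|(\hat\nu_j-\nu_j^*)f|\le4\max_{f\in\mathcal F_j}|(\nu_j^*-\mu_n')f|\le4(b_j+e_j).$$
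Hence $\|\mu-\hat\nu_j\|_{(j)}\le5b_j+4e_j$.

*Step 3: approximation error.* The parameters satisfy $s_j\le\eta\le1$ and
$$r_j^{-1/d}\le2^{-\alpha j/d}\varepsilon,\qquad\Big(\frac p{t_0\ell}\Big)^{1/k}\le\varepsilon,\qquad s_j\sqrt{\frac p{t_j\ell s_j^k}}\le2^{-\alpha j}\varepsilon.$$
Apply (6) with the first bound of Proposition 5 for $j=0$, and with the second for $j\ge1$. This gives
$$\mathbb E\,b_j\le C\big(2^{-\alpha j/d}\varepsilon+\tau\big).$$

*Step 4: sampling error.* Condition on the first sample, which fixes $\mathcal F_j$. We have
$$\log(2|\mathcal F_j|)\le H_j:=2r_jt_j\log(2n).$$
Let $N$ be a standard Gaussian list and let $\rho$ be the list metric in use. Then $\mathbb E\rho(0,N)$ is at most $\sqrt D$ in case (a), and at most $\sqrt D+\sqrt{2\log\ell}$ in case (b). Both bounds are at most $2\sqrt{D+p}$. So for $j<J$ and $f\in\mathcal L$, we have $|T_jf|\le2\sigma_{j+1}\sqrt{D+p}$ everywhere. Hoeffding's maximal inequality gives
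$$\mathbb E\,e_j\le Cs_j\sqrt{p(D+p)H_j/n}\qquad(j<J).$$

For $j=J$, we have $\mathcal F_J\subset\mathcal L$. Replacing $\mu$ by $\mu^\circ$, and each list $X_a$ of the second sample by $X_a^\circ$, changes $\mathbb E\,e_J$ by at most $2\tau$. For $f\in\mathcal L$, put $\bar f(q)=P_q^{\otimes\ell}f$ and write
$$\frac1n\sum_af(X_a^\circ)-\mu^\circ f=(\pi_n-\pi)\bar f+\frac1n\sum_a\big(f(X_a^\circ)-\bar f(Q_a)\big).$$
By (4), $\bar f$ is $e$-Lipschitz. The first term is therefore at most $eW_1(\pi,\pi_n)$ in absolute value, uniformly in $f$.

For the second term, let $\hat P_x$ be the empirical measure of the items of a list $x$. An optimal coupling of $\hat P_x$ and $\hat P_{x'}$ can be taken to be a permutation. Since $f$ is permutation-invariant, $|f(x)-f(x')|\le eW_p(\hat P_x,\hat P_{x'})$. The summands are thus i.i.d., centered, and bounded for all $f$ by
$$\Gamma_a=eW_p(\hat P_{X_a^\circ},P_{Q_a})+e\,\mathbb E\big[W_p(\hat P_{X_a^\circ},P_{Q_a})\,\big|\,Q_a\big].$$
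Lemma 7(i) gives $\|\Gamma_a\|_2\le C\eta\le2Cs_J$. By symmetrization and the maximal inequality for Rademacher sums, the expected maximum of the second term in absolute value is at most
$$\frac2n\,\mathbb E\sqrt{2H_J\sum_a\Gamma_a^2}\le Cs_J\sqrt{H_J/n}.$$

For every $j\le J$, we now have
$$\mathbb E\,e_j\le C\Big(s_j\sqrt{p(D+p)H_j/n}+n^{-1/d}+\tau\Big).$$
By (3), the first term is at most $C2^{-\alpha j/2}\varepsilon$, and $n^{-1/d}\le r_j^{-1/d}\le2^{-\alpha j/d}\varepsilon$.

*Step 5: summation.* Steps 2 to 4 give
$$\mathbb E\,\Phi(\mu)\le C\varepsilon+C(J+1)\tau.$$
Also $J+1\le C\log(2n)$, because $2^{kJ}\le t_0\le n$. By (6),
$$W(\mu,\bar\mu)\le\Phi(\mu)+\Phi(\bar\mu)\le2\Phi(\mu)+\varepsilon.$$
Finally,
$$W(\mu,\hat\mu)\le2W(\mu,\bar\mu)+\min_{\nu\in\mathcal C_0}W(\mu,\nu),$$
and the last term has expectation at most $C(\varepsilon+\tau)$ by Proposition 5. $\square$

Next we prove the lower bounds. Here $n$ is again the total number of lists.

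*Proof of Theorem 3.* Let $\pi$ be uniform, and write $\zeta=(q,\xi)$. Tile $[0,1]^{d+k}$ by cubes of side $1/m$, where $m=\lceil(2n\ell)^{1/(d+k)}\rceil$. For a cube $R$, let $\chi_R(\zeta)$ be the sup-norm distance from $\zeta$ to $\mathbb R^{d+k}\setminus R$. For bits $\omega=(\omega_R)$, the function $\Psi_\omega=\max_R\omega_R\chi_R$ is 1-Lipschitz. With $\beta=(d+k+1)^{-1/2}$, the generator
$$G_\omega(\zeta)=\beta\,\big(\zeta,\Psi_\omega(\zeta),0,\dots,0\big)$$
defines a distribution $\mu_\omega\in\mathcal M_{\rm Lip}(d,k)$.

Draw $\omega$ uniformly. The $n\ell$ latent points visit at most half of the cubes. Let $\omega'$ flip the bit of every unvisited cube. The data, including the latent points, have the same joint law with $\omega'$ as with $\omega$.

Write $v=(v',v'',\dots)$ with $v'\in\mathbb R^{d+k}$ and $v''\in\mathbb R$, and put
$$\phi_\omega(v)=\tfrac12\big|v''-\beta\Psi_\omega(v'/\beta)\big|.$$
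This function is 1-Lipschitz and nonnegative. It vanishes at 0 and on the support of $\mu_\omega^{\rm item}$, while
$$\mu_{\omega'}^{\rm item}\phi_\omega=\frac\beta2\int_{[0,1]^{d+k}}|\Psi_\omega-\Psi_{\omega'}|\ge\frac cm.$$
Thus $W_1(\mu_\omega^{\rm item},\mu_{\omega'}^{\rm item})\ge c/m$. By the triangle inequality and the equality of joint laws, every estimator has average risk at least $c/(2m)$.

For the alignment term, let $\mu_S$ be the point mass at the zero list, and let $g_\omega(x)=\ell^{-1}\sum_i\phi_\omega(x_i)$. Then $A(g_\omega)=0$ when $\mu_T=\mu_\omega$, and $A(g_\omega)\ge c/m$ when $\mu_T=\mu_{\omega'}$. The same argument applies to the distance $\sup_g|\cdot|$.

This gives the term $(n\ell)^{-1/(d+k)}$. For the term $n^{-1/d}$, repeat the construction with $\Psi_\omega$ depending only on $q$, tiling $[0,1]^d$ with $m=\lceil(2n)^{1/d}\rceil$. $\square$

*Proof of Proposition 1.* A $\rho_{\rm avg}$-ball of radius $\delta$ in $(\mathbb R^k)^\ell$ has volume at most
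$$e^{k\ell}\Big(\int_{\mathbb R^k}e^{-k|v|/\delta}\,dv\Big)^\ell=(C\delta)^{k\ell}.$$
Let $\mu$ be uniform on $K^\ell$, and let $E$ consist of at most $2n$ lists in $K^\ell$ and their permutations. The $\delta$-neighborhood of $E$ has $\mu$-measure at most $2n\,\ell^\ell(C\delta)^{k\ell}$. This is at most $1/2$ when $\delta$ is a small constant multiple of $\delta_n$. Hence
$$\mu\operatorname{dist}(\cdot,E)\ge c\delta_n.\tag{7}$$
Both claims of part 1 follow by testing with the 1-Lipschitz function $\operatorname{dist}(\cdot,E)$, where $E$ is the support of $\mu_n^{\rm sym}$.

For part 2, draw $2n$ lists from $\mu$, and let $\nu$ be uniform on them and their permutations. A sample of size $n$ from $\nu$ misses at least $n$ of these lists. Redraw the missed lists from $\mu$ to obtain $\nu'$. The sample has the same joint law with $\nu'$ as with $\nu$. Applying (7) to the support of $\nu$ gives $\mathbb E\,W^{\rm avg}(\nu,\nu')\ge c\delta_n/2$, and the triangle inequality finishes the proof. $\square$

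Finally, we verify the Lipschitz property of the ranking metrics.

*Proof of Corollary 4.* The Plackett-Luce ranking orders independent exponential clocks with rates $e^{w_i}$. Let $S_i$ be the set of items ahead of item $i$. Then $u(w,y)=\sum_i\mathbb E\,\varphi_i(S_i)$, where for NDCG and reciprocal rank respectively,
$$\varphi_i(S)=\frac{y_i}{\mathrm{IDCG}(y)\log(|S|+2)},\qquad\varphi_i(S)=\frac{y_i\prod_{i'\in S}(1-y_{i'})}{|S|+1}.$$
Here $\mathrm{IDCG}(y)$ is the largest discounted cumulative gain of any ranking. Both functions are nonnegative and decrease as $S$ grows.

Suppose $\|w-w'\|_\infty\le\beta$, and generate all clocks from the same unit exponentials. The set $S_i$ under $w'$ contains the set $S_i$ obtained from $w$ by raising only $w_i$ by $2\beta$. That change multiplies the density of clock $i$ by at most $e^{2\beta}$. Hence $u(w',y)\le e^{2\beta}u(w,y)$.

Suppose next that $\|\log y-\log y'\|_\infty\le\beta$. For NDCG, the numerator and the denominator each change by a factor of at most $e^\beta$. For reciprocal rank, draw labels from $y'$ and keep each relevant item independently with probability $e^{-\beta}$. The resulting labels are dominated by labels drawn from $y$, and the first relevant item survives with probability $e^{-\beta}$. In both cases $u(w,y')\le e^{2\beta}u(w,y)$.

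So $\log u$ is 2-Lipschitz in each of $w$ and $\log y$. Since $u\le1$, the function $z\mapsto u(h(z),y_T(z))$ is $2(L_h+L_y)$-Lipschitz. Its target expectation is $U_T$, and its source expectation is at least $U_S-\lambda_g$. Therefore
$$U_T\ge U_S-\lambda_g-2(L_h+L_y)A(g).$$
Now apply (2) with $\Delta=W^{\max}(\mu_S,\hat\mu_S)+W^{\max}(\mu_T,\hat\mu_T)$, and bound $\mathbb E\Delta$ by Theorem 2(b). $\square$
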